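\documentclass[10pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem*{corollary}{Corollary}
\DeclareMathOperator{\Det}{Det}
\DeclareMathOperator{\Tr}{Tr}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\vol}{vol}
\renewcommand{\Re}{\operatorname{Re}}
\newcommand{\E}{\mathbb E}
\newcommand{\cH}{\mathcal H}
\newcommand{\cM}{\mathcal M}
\newcommand{\cO}{\mathcal O}
\newcommand{\HS}{{\rm HS}}

\begin{document}

\title{The Critical Number of Flavors in the Zero Mode Approximation
for Quantum Maps}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The zero mode approximation for a quantum map with $r$ random
parameters rests on a Hessian that is the same for any number $n$ of
flavors. We show that for every map the approximation nevertheless
breaks down when $n$ is large compared with $\sqrt r$. For
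nondegenerate perturbations of a typical unitary matrix, or of a
quantized ergodic map randomized inside phase space cells, we find the
exact critical value of $n$ and the growth exponents of the spectral
determinant on both sides of it. The main tool is a uniform two-sided
estimate: moments of spectral determinants over a fixed number of
unitary gauge groups agree, up to constants, with a regularized
one-loop approximation.
\end{abstract}

\section{Introduction}

The sigma model approach to quantum chaos arrives at random matrix
statistics by replacing a field with its constant mode. Zirnbauer
\cite{z98,z99} formulated this step for a quantized map $U$ on a
Hilbert space of dimension $N\asymp\hbar^{-d}$. The map is embedded in
the ensemble
\[
U_\xi=e^{i\xi\cdot X/\hbar}\,U ,
\]
where $X_1,\dots,X_r$ are quantized Hamiltonians and the $\xi^k$ are
independent centered Gaussians of variance
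$\epsilon=c_0\hbar^\alpha$. The color-flavor transformation turns
products of spectral determinants of $e^{i\varphi}U_\xi$, averaged
over $\varphi$ and $\xi$, into sigma model integrals. The {\it zero
mode approximation} reduces these to the corresponding Haar averages
over ${\rm U}(N)$. Its proposed justification is that the Hessian
$1-\E_\xi(U_\xi\otimes U_\xi^\dagger)$ has one zero mode and a gap, as
is expected for mixing maps, elliptic noise and $0<\alpha<1$.

This argument takes no notice of the number of determinants. With $n$
fermionic flavors the Hessian consists of $n^2$ copies of the same
operator, and the prediction is that
\[
\cM_n(\epsilon)=\E_\xi\int_0^{2\pi}\frac{d\varphi}{2\pi}\,
\big|\Det(1-e^{i\varphi}U_\xi)\big|^{2n}
\]
grows like $N^{n^2}$. We ask how many flavors $r$ random parameters
can really support. Throughout, $r\ge1$ and $0<\alpha<2$ are fixed.
The answer is governed by
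\[
\kappa=1+\frac r2+r\lambda,\qquad \lambda=\frac{2-\alpha}{2d}.
\]
Here is the heuristic reason. The Haar moment comes from an event of
probability about $N^{-n^2}$. The determinant decorrelates when
$\varphi$ moves by $N^{-1}$ or $\xi/\hbar$ moves by $N^{-1/2}$, and
$\xi/\hbar$ ranges over a distance $N^\lambda$. So the ensemble offers
only about $N^\kappa$ independent samples.

We prove two results of this kind. The first holds for arbitrary $U$
and uniformly bounded $X_k$, whatever the gap may be. If
$\cM_n=N^{n^2+o(1)}$, for all values of $c_0$, at two flavor numbers
$p<q$, then $pq\le\kappa+r/2$ (Theorem~\ref{thm:nogo}). The second
assumes nondegenerate Hamiltonians, and takes $U$ to be either a
typical Haar matrix or a quantized ergodic map composed with typical
rotations inside phase space cells. The threshold is then exactly
$n^2=\kappa$ (Theorem~\ref{thm:main}). Above it the exponent $n^2$ is
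replaced by $2n\sqrt\kappa-\kappa$. Below it, in the Haar case, the
zero mode approximation is asymptotically exact. We do not decide the
Bohigas-Giannoni-Schmit conjecture, which concerns equal numbers of
bosonic and fermionic flavors.

Nonnenmacher and Zirnbauer \cite{nz} tested the saddle point method for
one flavor. They found it unreliable for isotropic ensembles and left
open its validity for the semiclassical one. For a single Haar matrix
($r=0$), freezing at $n=1$ was predicted by Fyodorov and Keating
\cite{fk} and proved in \cite{abb}; see \cite{nsw} for the subcritical
phase and \cite{bf} for unitary Brownian motion. Our ensembles need
joint moments of $\Det(1-V_jR)$, with $R$ Haar or block Haar and the
$V_j$ fixed noncommuting unitaries. For Haar $R$ and scalar $V_j$,
uniform estimates are due to Claeys and Krasovsky \cite{ck} and Fahs
\cite{fahs}; see \cite{an,cmnn} for circular $\beta$-ensembles.
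Theorem~\ref{thm:loop} extends the estimate of Fahs for root
singularities to arbitrary $V_j$ and any fixed number of blocks. Its
proof uses the factorization of the determinant in \cite{ner,bhny}.
The new ingredient is an exact formula for what that factorization
does to the Hessian. The truncated second moment argument in
Section~\ref{sec:zero} is modeled on \cite{ber}.

\section{One-Loop Estimate}

Write $D(A)=\Det(1-A)$, and let $\tr$ be the normalized trace. The
simplest case of the estimate is the formula of Keating and Snaith
\cite{ks},
\[
Z_N(n):=\int_{{\rm U}(N)}|D(A)|^{2n}\,dA
=\prod_{k=1}^N\frac{\Gamma(k)\Gamma(k+2n)}{\Gamma(k+n)^2}
\asymp N^{n^2}\qquad(n\ge0).
\]

For the general case, split
$\mathbb C^N=\cH_1\oplus\dots\oplus\cH_K$ orthogonally into blocks of
dimensions $m_b\geq 1$, with projectors $P_b$. Let $R$ be Haar
distributed in ${\rm U}(\cH_1)\times\dots\times{\rm U}(\cH_K)$. To a
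pair $V,V'\in{\rm U}(N)$ we attach two $K\times K$ matrices and a
number:
\[
T_{bb'}=\Tr(P_bV'P_{b'}V^\dagger),\qquad
H={\rm diag}(m_b)-T,\qquad \Delta(V,V')=|\Det(1+H)| .
\]
Exchanging $V$ and $V'$ conjugates the entries of $T$, so $\Delta$ is
symmetric.

\begin{theorem}\label{thm:loop}
For finitely many $V_j\in{\rm U}(N)$ and real $n_j\ge0$,
\begin{equation}\label{loop}
\E\prod_j|D(V_jR)|^{2n_j}\asymp
(m_1\cdots m_K)^{(\sum_jn_j)^2}\prod_{i,j}\Delta(V_i,V_j)^{-n_in_j}.
\end{equation}
The constants depend only on $K$ and the list of exponents.
\end{theorem}

\begin{enumerate}
\item For integer $n_j$, the color-flavor transformation of the left
side has one matrix field per block, and the matrices $H$ form the
Hessian of its action at the origin. The right side is the Gaussian
approximation with a unit mass added. No gap is assumed.
\item For $K=1$ we have $\Delta(V,V')=|1+\Tr(1-V'V^\dagger)|$. Taking
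$V_j=e^{i\theta_j}$ recovers the estimate of \cite{fahs} for root
singularities.
\item Negative exponents are allowed once a bounded number of factors
is dropped from each determinant; see \eqref{star} below.
\end{enumerate}

\section{Proof of the Estimate}

For $\phi,\psi\in\mathbb C^K$ put $\Phi=\sum\phi_bP_b$,
$\Psi=\sum\psi_bP_b$ and $Y_\phi=\Phi-V'\Phi V^\dagger$. Then
\begin{equation}\label{pos}
\psi^\dagger H\phi=\Tr\Psi^\dagger Y_\phi,\qquad
\|Y_\phi\|_\HS^2=2\Re\phi^\dagger H\phi .
\end{equation}
In particular $\|(1+H)^{-1}\|\le1$ and $\Delta\ge1$.

We remove one dimension at a time. Fix a block $b$, of dimension $m$.
Choose a uniform unit vector $e\in\cH_b$ independently of $R$, and let
$v=Re$. Thus $e$ and $v$ are independent and uniform. For a unit
vector $u\ne e$, the operator
\[
\rho_u=1-\frac{(u-e)(u-e)^\dagger}{1-e^\dagger u}
\]
is unitary and sends $u$ to $e$. Both $R^-=\rho_vR$ and
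$V^-=\rho_{Vv}V\rho_v^\dagger$ fix $e$, and we regard them as
operators on $e^\perp$. Given $e$ and $v$, the matrix $R^-$ is again
block Haar, with $m_b$ lowered by one. Since $1-V^-R^-$ is the Schur
complement of the $(e,e)$ entry in $1-VR$,
\[
D(VR)=(1-a)\,D(V^-R^-),\qquad a=e^\dagger Vv .
\]
We call $1-a$ the {\it pivot}. The same $e,v$ serve for every $V$, and
a superscript minus marks quantities after the step.

Because $\rho_u-1$ has trace norm at most $2$, the entries of $H^--H$
are bounded by $4$. As both $1+H$ and $1+H^-$ have inverses of norm at
most one,
\begin{equation}\label{crude}
C^{-1}\le\Delta^-/\Delta\le C .
\end{equation}
Below, $H^{ij}$ and $\Delta_{ij}$ refer to the pair $(V_i,V_j)$.

\begin{lemma}\label{lem:step}
For real $n_j$ and $k_{ij}$ there is an $m_*$ such that, for
$m\ge m_*$ and uniformly in the $V_j$ and the other block sizes,
\begin{multline*}
\E\Big[\prod_j|1-a_j|^{2n_j}\prod_{i,j}
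(\Delta^-_{ij}/\Delta_{ij})^{-k_{ij}}\Big]\\
=1+\frac{(\sum n_j)^2}{m}
+\sum_{i,j}(k_{ij}-n_in_j)\frac{\Re H^{ij}_{bb}}{m^2}+O(m^{-3/2}).
\end{multline*}
\end{lemma}

\begin{proof}
{\it The change of the Hessian.} Take a pair $V,V'$, and set $u=Vv$,
$u'=V'v$ and $\Lambda=1+(u-e)e^\dagger/(1-a)$, with $\Lambda'$ defined
likewise. Write
\[
\Phi=\Phi_0+\phi_bee^\dagger,\qquad
V'\Phi V^\dagger=B_0+\phi_bu'u^\dagger .
\]
Then $\Phi_0e=\Phi_0^\dagger e=0$ and $B_0u=B_0^\dagger u'=0$. Now
$\rho_v$ commutes with $\Phi$, and $\rho_u$ agrees with $\Lambda$ on
$u^\perp$. Hence
\[
Y_\phi^-=\Phi_0-\Lambda'B_0\Lambda^\dagger
=\Lambda'(\Phi_0-B_0)\Lambda^\dagger=\Lambda'Y_\phi\Lambda^\dagger ,
\]
where the last step uses $\Lambda e=\Lambda u$ and
$\Lambda'e=\Lambda'u'$. Multiplying by $\Psi^\dagger$ and taking the
trace gives
\begin{equation}\label{exact}
\psi^\dagger(H^--H)\phi=\frac{\beta}{1-\bar a}+\frac{\beta'}{1-a'}
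-\frac{pq}{(1-\bar a)(1-a')},
\end{equation}
with
\[
\beta=u^\dagger\Psi^\dagger Y_\phi e,\quad
\beta'=e^\dagger Y_\phi\Psi^\dagger u',\quad
p=e^\dagger Y_\phi e,\quad q=\bar\psi_b-u^\dagger\Psi^\dagger u' .
\]
Here $\beta$ and $\beta'$ are centered. The variables $p$ and $q$ are
independent, with means $(H\phi)_b/m$ and $(\psi^\dagger H)_b/m$.

{\it Sizes.} Write $\cO(\eta)$ for a random variable whose $L^s$ norm,
for each $s<\infty$, is at most $C_s\eta$ when $m$ is large. For an
operator $B$ on $\cH_b$, both $e^\dagger Bv$ and
$e^\dagger Be-\Tr B/m$ are $\cO(\|B\|_\HS/m)$. To see this, multiply
$e$ and $v$ by independent radii to make them Gaussian, and use the
equivalence of moments for Gaussian quadratic forms. In particular
$a=\cO(m^{-1/2})$. Moreover $|a|^2$ is stochastically dominated by a
${\rm Beta}(1,m-1)$ variable, so $|1-a|^s=\cO(1)$ for every real $s$.

Expand $\prod|1-a_j|^{2n_j}$ to second order. The phase of $v$ is
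uniform, so only the terms $\bar a_ia_j$ survive averaging, and
$\E\,\bar a_ia_j=T^{ij}_{bb}/m^2$. Thus
\begin{equation}\label{weight}
\E\prod_j|1-a_j|^{2n_j}
=1+\sum_{i,j}n_in_j\Big(\frac1m-\frac{\Re H^{ij}_{bb}}{m^2}\Big)
+O(m^{-3/2}).
\end{equation}

{\it The cancellation.} Let $J=(H^--H)(1+H)^{-1}$. Apply \eqref{exact}
with $\psi,\omega$ unit vectors and $\phi=(1+H)^{-1}\omega$. Then
$|H\phi|\le2$, and $\|Y_\phi\|_\HS^2\le2$ by \eqref{pos}. So
$\beta,\beta',p$ are $\cO(1/m)$, while $|q|\le2$. It follows that
$J=\cO(1/m)$ and
\[
\E\Tr J=-\frac{(H(1+H)^{-1}H)_{bb}}{m^2}+O(m^{-3/2})
=-\frac{H_{bb}}{m^2}+O(m^{-3/2}).
\]
Since $J$ is bounded and \eqref{crude} holds,
$(\Delta^-/\Delta)^{-k}=1-k\Re\Tr J+O(\|J\|^2)$. Multiply these
expansions by $\prod|1-a_j|^{2n_j}=1+\cO(m^{-1/2})$ and use
\eqref{weight}.
\end{proof}

Choose $k_{ij}=n_in_j$, so that the middle sum in
Lemma~\ref{lem:step} vanishes. Repeat the step until every block has
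dimension at most $m_*$; then all the $\Delta$'s are of order one. Let
$D_*(V)$ be the product of the pivots collected so far. We obtain, for
{\it arbitrary real} $n_j$,
\begin{equation}\label{star}
\E\prod_j|D_*(V_j)|^{2n_j}\asymp\mbox{right side of \eqref{loop}} .
\end{equation}
The remaining determinants have bounded size, so
$|D(VR)|\le C|D_*(V)|$. Their logarithms have conditional mean zero,
as one sees by averaging over a common phase. For $n_j\ge0$, Jensen's
inequality gives the matching lower bound, and
Theorem~\ref{thm:loop} is proved.

\section{Application to Quantum Maps}

Put $t=\xi/\hbar$. Its components have standard deviation
$L=\sqrt\epsilon/\hbar\asymp N^\lambda$. The obstruction valid for all
maps is an inequality of Nikolskii type.

\begin{theorem}\label{thm:nogo}
Let $U$ be any sequence of unitaries, and let the $X_k$ be Hermitian
with norms bounded uniformly in $N$. For fixed $0<p<q$ and large $N$,
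\[
\cM_q(\epsilon/q)^{1/q}\le
C\,(N^{1+r}L^r)^{1/p-1/q}\,\cM_p(\epsilon/p)^{1/p}.
\]
Hence, if $\cM_n(c_0\hbar^\alpha)=N^{n^2+o(1)}$ for $n=p,q$ and all
$c_0>0$, then $pq\le\kappa+r/2$.
\end{theorem}

\begin{proof}
Consider the entire function
$F(\varphi,t)=D(e^{i\varphi}e^{it\cdot X}U)\,e^{-t\cdot t/4L^2}$. Its
integrals over real arguments satisfy
$\int|F|^{2n}\asymp L^r\cM_n(\epsilon/n)$. Let $F_0$ be the maximum of
$|F|$ over real arguments. The mean of $F(\cdot,0)$ is $1$, so
$F_0\ge1$.

If the imaginary part of the argument has length $y\le1$, then
$|F|\le e^{CN}$. The three lines theorem improves this to
$|F|\le F_0^{1-y}e^{CNy}\le F_0e^{CNy}$. By Cauchy's estimate,
$|\nabla F|\le CNF_0$ for real arguments. So $|F|\ge F_0/2$ on a ball
of radius $c/N$, and $F_0^{2p}\le CN^{1+r}\int|F|^{2p}$. Insert this
into $\int|F|^{2q}\le F_0^{2q-2p}\int|F|^{2p}$ to get the inequality.
Comparing exponents gives $q-p\le(1+r+r\lambda)(q-p)/pq$.
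\end{proof}

Thus at most one $n>\sqrt{\kappa+r/2}$ can obey the prediction. The
same obstruction applies to supersymmetric generating functions with
$n$ more fermionic than bosonic flavors, since equating parameters
cancels the denominators.

To locate the threshold we need a semiclassical setting. Let $M$ be a
compact symplectic manifold of dimension $2d$, with volume normalized
to one. Let $Q$ be a linear quantization with $Q(1)=1$ and
$Q(\bar a)=Q(a)^\dagger$. We assume that, uniformly on bounded subsets
of $C^\infty(M)$,
\begin{gather*}
\|Q(a)\|=O(1),\qquad Q(a)Q(a')=Q(aa')+O(\hbar),\\
\tfrac i\hbar[Q(a),Q(a')]=Q(\{a,a'\})+O(\hbar),\qquad
\tr Q(a)=\textstyle\int a+O(\hbar).
\end{gather*}
Examples are Toeplitz quantization \cite{bms} and Weyl quantization of
the torus. Let $X_k=Q(h_k)$ with $h_k$ real. We call the Hamiltonians
{\it nondegenerate} if the critical set of $y\cdot h$ has measure zero
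for every $y\in\mathbb R^r\setminus0$. On a connected analytic
manifold this holds whenever $1,h_1,\dots,h_r$ are analytic and
linearly independent. The phase average lets us subtract scalars from
the $X_k$, so we take them traceless and assume $\int h_k=0$.

Put $\|A\|_2^2=\tr A^\dagger A$. A bounded sequence of operators $A$
has {\it symbol} $a\in L^\infty(M)$ if
$\limsup\|A-Q(a')\|_2\le\|a-a'\|_{L^2}$ for all smooth $a'$. Symbols
respect sums and products, and $\tr A\to\int a$. We say that $U_0$
{\it quantizes} a symplectic map $\chi$ if $U_0Q(a)U_0^\dagger$ has
symbol $a\circ\chi^{-1}$ for every smooth $a$. This is the
Hilbert-Schmidt form of Egorov's property, which is weaker than the
operator norm form.

Partition $M$ into cells $M_1,\dots,M_K$ of positive volume, and
choose the blocks so that $P_b$ has symbol $1_{M_b}$. Such projectors
exist: approximate $\sum b\,1_{M_b}$ by smooth functions, quantize,
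take spectral projectors and pass to a diagonal sequence. We consider
the map
\[
U=U_0R .
\]
For $K=1$ it is Haar distributed and $\chi$ plays no role. The matrix
$R$ is drawn once and is {\it not} averaged in $\cM_n$. A hat will
denote the average over the phase $e^{i\varphi}$.

\begin{theorem}\label{thm:main}
Let $U_0$ quantize an ergodic map, let the cells be fixed, and let the
Hamiltonians be nondegenerate. For every real $n>0$ the following hold
in probability with respect to $R$.
\begin{enumerate}
\item[\rm(a)] $\displaystyle\frac{\log\cM_n}{\log N}\to\Theta(n):=
\begin{cases}n^2,&n^2\le\kappa,\\
2n\sqrt\kappa-\kappa,&n^2\ge\kappa.\end{cases}$
\item[\rm(b)] If $n^2<\kappa$, then $\cM_n/N^{n^2}$ and its reciprocal
are tight.
\item[\rm(c)] Let $n^2<\kappa$, $K=1$ and $f=|D|^{2n}$. For any
sequence of class functions $g$ on ${\rm U}(N)$ with
$|\hat g|\le C\hat f$,
\[
\E_\xi\,\hat g(U_\xi)=\int_{{\rm U}(N)}g(A)\,dA+o(N^{n^2}).
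\]
\end{enumerate}
\end{theorem}

By H\"older's inequality, part (c) covers the $n$-flavor generating
function $\prod_{j=1}^nD(\gamma_{+j}A)D(\gamma_{-j}A^\dagger)$ for
$|\gamma_{\pm j}|\le1+C/N$.

\begin{corollary}
Fix nondegenerate Hamiltonians. Every ergodic map that has a
quantization in the above sense has one for which
$\cM_n=N^{\Theta(n)+o(1)}$ for all $n>0$, $c_0>0$ and $0<\alpha<2$.
\end{corollary}

As an illustration, take a cat map, $\alpha=1/2$, and the four
Hamiltonians $\cos2\pi q$, $\sin2\pi q$, $\cos2\pi p$, $\sin2\pi p$.
The mixing and ellipticity conditions of \cite{z98} hold, and
$\kappa=6$. No quantization obeys the prediction for both three and
four flavors. The one in the corollary has the predicted exponent for
one and two flavors, but exponent $6\sqrt6-6<9$ for three.

We need one lemma about the Hessian in this setting. For
$x=(\varphi,t)$ write $V_x=e^{i\varphi}e^{it\cdot X}U_0$, so that
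$e^{i\varphi}U_\xi=V_xR$. For a pair $x,x'$ put
\[
\sigma=|t'-t|,\qquad\theta=\varphi'-\varphi,\qquad
\zeta=\Delta(V_x,V_{x'})/N^{K-1}.
\]

\begin{lemma}\label{lem:geom}
For large $N$, uniformly in $|t|,|t'|\le L\log N$:
\begin{enumerate}
\item[\rm(a)] $c+cN\min(1,\sigma^2)\le\zeta\le CN$. For given $t,t'$
and $\eta>0$, the set of $\theta$ with $\zeta\le\eta N$ has measure at
most $C\eta$.
\item[\rm(b)] $\zeta\le C$ if $\sigma\le N^{-1/2}$ and
$|\theta|\le1/N$.
\item[\rm(c)] $T/N\to0$ if $N\to\infty$ and $\sigma\to\infty$.
\end{enumerate}
\end{lemma}

\begin{proof}
Differentiating along the classical flow gives Egorov's formula
$e^{it\cdot X}Q(a)e^{-it\cdot X}=Q(a_t)+O(\hbar^2|t|)$. Since
$\hbar|t|\to0$, the error is $o(\hbar)$ and $a_t\to a$ in $C^\infty$.
Write $t'-t=\sigma y$ with $|y|=1$, and
$W_s=e^{i(t+s\sigma y)\cdot X}e^{-it\cdot X}$, $W=W_1$. Duhamel's
formula gives
\begin{equation}\label{gen}
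\dot W_s=i\sigma A_sW_s,\qquad \Tr A_s=0,\qquad
A_s=Q(\tilde h_s)+o(\hbar),
\end{equation}
where $A_s$ is Hermitian and $\tilde h_s-y\cdot h\to0$ in $C^\infty$.
The projector $P'_{b'}=V_xP_{b'}V_x^\dagger$ has symbol
$1_{\chi M_{b'}}$, and $T_{bb'}=e^{i\theta}\Tr(P_bWP'_{b'})$. We argue
along subsequences on which $y$ converges.

(c) By \eqref{gen}, for smooth $a$,
\[
W^\dagger Q(a)W-Q(a)=-\sigma\hbar\,\big(Q(\{y\cdot h,a\})+o(1)\big).
\]
On the other hand,
$\tr(Q(a')[Q(a),W])=\tr([Q(a'),Q(a)]W)=O(\hbar)$. Together these give
$\tr(WQ(a'\{y\cdot h,a\}))=O(1/\sigma)+o(1)$. By nondegeneracy, sums
of functions $a'\{y\cdot h,a\}$ are dense in $L^2$. So $\tr(WA)\to0$
for every $A$ that has a symbol. Take $A=P'_{b'}P_b$.

(a) By \eqref{pos},
\[
2\Re\phi^\dagger H\phi=N\sum_{b,b'}
\big\|P_b(\phi_b-e^{i\theta}\phi_{b'}W)P'_{b'}\big\|_2^2 .
\]
For each $b'$ choose $b$ such that $M'=M_b\cap\chi M_{b'}$ has
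positive volume. We claim that the $\|\cdot\|_2$-distance from
$P_bWP'_{b'}$ to the line $\mathbb C\,P_bP'_{b'}$ is at least
$c\min(1,\sigma)$. There are three cases to check.
\begin{itemize}
\item If $\sigma\to0$, then $W=1+i\sigma(y\cdot X+o(1))$. The function
$y\cdot h$ is not constant on $M'$, because its level sets are null.
\item If $\sigma\to\sigma_0\in(0,\infty)$, then $W$ has symbol
$e^{i\sigma_0y\cdot h}$, which is not constant on $M'$ either.
\item If $\sigma\to\infty$, the two operators become orthogonal by
(c). Their squared norms tend to $\vol M'$, since conjugation by $W$
preserves symbols.
\end{itemize}
The claim follows, and hence
$\Re\phi^\dagger H\phi\ge cN\min(1,\sigma^2)|\phi|^2$ for all
$\theta$. So the eigenvalues $\tau_j$ of the matrix
$\mathcal T_{bb'}=\Tr(P_bWP'_{b'})/\sqrt{m_bm_{b'}}$ satisfy
$|\tau_j|\le1-c\min(1,\sigma^2)$.

The matrices $1+H$ and ${\rm diag}(m_b/N)+H$ differ by a bounded
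matrix and have bounded inverses. Their determinants are therefore
comparable, which gives
\[
\zeta\asymp N\prod_j|1+N^{-1}-e^{i\theta}\tau_j| .
\]
Unless $\sigma$ is small, all factors are bounded below. For small
$\sigma$ and large $N$, the matrix $\mathcal T$ is close to one that
is similar to the stochastic matrix
$\vol(M_b\cap\chi M_{b'})/\vol M_b$. This is irreducible by
ergodicity, so its eigenvalues of modulus one are simple. Hence at
most one factor is small, and
$\zeta\asymp N\min_j|1+N^{-1}-e^{i\theta}\tau_j|$. This implies (a).

(b) By \eqref{gen}, $\|W_s-1\|=O(\sigma)$ and
$\Tr\dot W_s=i\sigma\Tr A_s(W_s-1)=O(N\sigma^2)$. So
$\Tr(1-e^{i\theta}W)=O(1)$ and $\|1-e^{i\theta}W\|=O(N^{-1/2})$. Take
an orthonormal basis of $\mathbb C^K$ starting with a multiple of
$(1,\dots,1)$. The corner entry of $H$ is then $O(1)$, the rest of the
first row and column is $O(N^{1/2})$, and all other entries are
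$O(N)$. Thus $\Delta=O(N^{K-1})$.
\end{proof}

\section{Zero Mode Approximation and Freezing}\label{sec:zero}

We now prove Theorem~\ref{thm:main}. Let $\nu$ be the law of $x$,
restricted to $|t|\le L\log N$. The discarded region has mass at most
$e^{-c\log^2N}$, and $\E|D(V_xR)|^{2n}\le CN^{Kn^2}$ for every $x$ by
Theorem~\ref{thm:loop}. So that region contributes $o(1)$ in
expectation and can be ignored.

\paragraph{Above the threshold.}
Let $n\ge s:=\sqrt\kappa$. Divide the support of $\nu$ into
$N^{\kappa+o(1)}$ boxes $\mathcal B$, each of mass at most
$CN^{-\kappa}$, inside which Lemma~\ref{lem:geom}(b) applies. Fix
$x_0\in\mathcal B$. H\"older's inequality gives
\begin{multline*}
\E\Big(\int_{\mathcal B}|D_*(V_x)|^{2n}d\nu\Big)^{s/n}\\
\le\Big(\int_{\mathcal B}\E\,|D_*(V_x)|^{2n}|D_*(V_{x_0})|^{2s-2n}
d\nu\Big)^{s/n}\big(\E|D_*(V_{x_0})|^{2s}\big)^{1-s/n}.
\end{multline*}
All the $\Delta$'s that occur are of order $N^{K-1}$. By \eqref{star},
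both expectations on the right are of order $N^{s^2}=N^\kappa$. Sum
over the boxes, using the subadditivity of the power $s/n\le1$, to get
$\E\,\cM_n^{s/n}\le N^{2\kappa-\kappa s/n+o(1)}$. Markov's inequality
gives $\cM_n\le N^{2ns-\kappa+o(1)}$ in probability.

The matching lower bound follows from part (b). Indeed, $\log\cM_n$ is
convex in $n$, so it lies above the extension of its chord through two
points $n_1<n_2<s$. As $n_1,n_2\to s$, that line tends to
$(2ns-\kappa)\log N$. It remains to prove (b) and (c).

\paragraph{Pairs of determinants in one block.}
Let $A$ be Haar distributed in ${\rm U}(m)$, let $f=|D|^{2n}$ and
$Z=Z_m(n)$, and fix $S,S'\in{\rm U}(m)$. Put $W=S'S^\dagger$ and
$z=|1+\Tr(1-W)|$. Removing all dimensions gives
$D(SA)=\prod_{k=1}^m(1-a_k)$, where $a_k$ comes from the step taken in
dimension $k$. Each $a_k$ is independent of the earlier steps, and by
\cite{bhny}, for $j\in\mathbb Z$,
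\begin{equation}\label{gamma}
\E\,|1-a_k|^{2n}\Big(\frac{1-a_k}{1-\bar a_k}\Big)^j
=\frac{\Gamma(k)\Gamma(k+2n)}{\Gamma(k+n+j)\Gamma(k+n-j)} .
\end{equation}
Fix $\delta>0$, and let $G_S$ be the event that
\[
\prod_{k>l}|1-a_k|\le m^\delta(m/l)^n\quad\mbox{for all }1\le l\le m.
\]

\begin{lemma}\label{lem:pair}
As $m\to\infty$, uniformly in $S,S'$:
\begin{enumerate}
\item[\rm(a)] $\E[f(SA);G_S^c]=o(Z)$.
\item[\rm(b)] $\E[f(SA)f(S'A);G_{S'}]\le
CZ^2m^{2n\delta}(m/z)^{n^2}$.
\item[\rm(c)] Let $g$ be a class function with $0\le g\le f$, and put
$g_{(j)}=\int g\Det^{-j}$. If $\tr W\to0$, then
\[
\E\,g(SA)g(S'A)=\sum_{j\in\mathbb Z}|g_{(j)}|^2(\Det W)^j+o(Z^2).
\]
Moreover $\sum_{j\ne0}|f_{(j)}|^2=o(Z^2)$.
\end{enumerate}
\end{lemma}

\begin{proof}
Let $\E^*$ denote expectation with density $f(SA)/Z$. This tilts each
step by $|1-a_k|^{2n}$, with a normalization that does not depend on
the past.

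(a) Under the tilted law the variables $\log|1-a_k|$ are independent.
By \eqref{gamma} they have mean $n/k+O(k^{-2})$ and variance $O(1/k)$.
Kolmogorov's maximal inequality bounds the tilted probability of
$G_S^c$ by $C/(\delta^2\log m)$.

(b) Let $z_k$ be the value of $\Delta$ for the pair when $k$
dimensions remain, and let
$l=\min(m,\lceil z\rceil+m_*)\asymp z$. Use the condition in $G_{S'}$
at level $l$, and Theorem~\ref{thm:loop} for the last $l$ dimensions.
The left side of (b) is then at most
\[
m^{2n\delta}(m/l)^{2n^2}\cdot\frac{Z_m(n)}{Z_l(n)}\cdot
Cl^{4n^2}\,\E^*z_l^{-2n^2}.
\]
It suffices to show that $\E^*z_l^{-s}\le Cl^{-s}$ for
$s=\max(1,2n^2)$. Lemma~\ref{lem:step} with exponents $(n,0)$ gives,
for $k>l$,
\[
\E^*z_{k-1}^{-s}\le(1+Ck^{-3/2})\,\E^*z_k^{-s}
+Ck^{-2}\,\E^*z_k^{1-s}.
\]
Since $z_k^{1-s}\le l(z_k^{-s}+l^{-s})$, each step multiplies
$\E^*z_k^{-s}+l^{-s}$ by at most $1+Ck^{-3/2}+Clk^{-2}$. The product
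of these factors over $k>l$ is bounded, and $z_m=z\asymp l$.

(c) Expand $g=\sum g_\mu s_\mu$ in irreducible characters, with
$\mu_1\ge\dots\ge\mu_m$. Then
\[
\E\,g(SA)g(S'A)=\sum_\mu|g_\mu|^2\,s_\mu(W)/s_\mu(1).
\]
Put $\ell(\mu)=\sum_{k<m}\min(k,m-k)(\mu_k-\mu_{k+1})$. The terms with
$\ell=0$ are the powers of $\Det$, so we must bound the others.

Let $B_k$ be the upper left $k\times k$ corner of a Haar random
conjugate of $W$. Averaging the matrix coefficient of the highest
weight vector gives
\[
|s_\mu(W)|/s_\mu(1)\le\E\prod_{k<m}|\Det B_k|^{\mu_k-\mu_{k+1}}.
\]
Complementary corners of a unitary matrix have determinants of equal
modulus, so it is enough to consider $k\le m/2$. The second moments of
the entries give $\E\|B_k\|_\HS^2\le k(|\tr W|^2+(k+1)/m)$. Also
$\|B_k\|_\HS$ is a $2$-Lipschitz function of the conjugating matrix,
for the Hilbert-Schmidt distance. Such a function exceeds its mean by
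$\eta$ with probability at most $e^{-c\eta^2m}$
\cite[Thm.~5.17]{meckes}.

Fix $0<\eta\le1/4$. For large $m$, outside an event of probability
$e^{-c_\eta m}$, we therefore have for all $k\le m/2$
\[
|\Det B_k|\le(\|B_k\|_\HS^2/k)^{k/2}\le(\eta+k/m)^{k/2}
\le(2\eta)^{1/4}e^{-k/16}.
\]
Thus
$|s_\mu(W)|/s_\mu(1)\le(2\eta)^{1/4}e^{-\ell/16}+e^{-c_\eta m}$ when
$\ell\ge1$. Since $\sum|g_\mu|^2\le Z_m(2n)$ grows only polynomially,
we may drop the term $e^{-c_\eta m}$ and all $\mu$ with $\ell>m$. As
$\eta$ is arbitrary, it remains to prove that
\begin{equation}\label{heat}
\sum_{\ell(\mu)\le m}|g_\mu|^2e^{-\ell(\mu)/16}\le CZ^2 .
\end{equation}

Let $\mathsf W$ be Brownian motion on ${\rm SU}(m)$ at time $1/16$,
normalized so that $\E\,s_\mu(\mathsf W)/s_\mu(1)=e^{-C_\mu/32m}$.
With $\bar\mu$ the mean of the $\mu_i$, the Casimir eigenvalue is
\[
C_\mu=\sum_i(\mu_i-\bar\mu)^2+\sum_{i<j}(\mu_i-\mu_j)
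\le\ell^2+m\ell .
\]
The bound holds because $\ell$ is the sum of the distances of the
$\mu_i$ from their median. Hence the left side of \eqref{heat} is at
most
\[
\E\,g(A)g(\mathsf WA)\le\E\,f(A)f(\mathsf WA)
\le Cm^{4n^2}\,\E|1+\Tr(1-\mathsf W)|^{-2n^2},
\]
by Theorem~\ref{thm:loop}. By It\^o's formula,
$e^{s(1-m^{-2})/2}\tr\mathsf W_s$ is a martingale with quadratic
variation $O(m^{-2})$. So $|\tr\mathsf W|\le e^{-1/64}$ except with
probability $e^{-cm^2}$, and \eqref{heat} follows.

Finally, $\Det(-A)=D(A)/\overline{D(A)}$ gives
\[
|f_{(j)}|/Z=\prod_{k=1}^m
\Big|\E^*\Big(\frac{1-a_k}{1-\bar a_k}\Big)^j\Big| .
\]
Every factor is at most one. The factor $k=1$ is a Fourier coefficient
of a bounded density, hence square summable in $j$. For fixed $j\ne0$
the $k$th factor is $1-j^2/k+O(k^{-2})$ by \eqref{gamma}, so the
product tends to zero. Dominated convergence finishes the proof.
\end{proof}

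\paragraph{Reduction to one block.}
Remove the blocks $2,\dots,K$ completely, using the same vectors for
all $x$. With $m=m_1\asymp N$ and $A$ the first block of $R$, this
gives
\[
|D(V_xR)|^{2n}=w_x\,f(S_xA).
\]
Here $S_x\in{\rm U}(m)$ and $w_x$ are independent of $A$, and $w_x$ is
the $2n$th power of the modulus of the principal minor of $1-V_xR$ on
$\cH_1^\perp$. That minor is a polynomial in $e^{i\varphi}$ with
constant term $1$. By Jensen's inequality,
\[
\mathcal A:=\int w_x\,d\nu\ge1-o(1).
\]
Let $z=\Delta(S_x,S_{x'})$. Iterate Lemma~\ref{lem:step} with
$k_{ij}=n_in_j$, and use \eqref{crude} for the last $m_*$ steps in
each block. Since $\Delta(V_x,V_x)\asymp N^{K-1}$, we get
\begin{equation}\label{ww}
\E[w_xw_{x'}z^{-2n^2}]\le C\zeta^{-2n^2}.
\end{equation}
The case $x=x'$ gives $\E w_x^2\le C$, so $\E\mathcal A^2\le C$. The
Cauchy-Schwarz inequality then gives
\begin{equation}\label{ww2}
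\E[w_xw_{x'}z^{-n^2}]\le C\zeta^{-n^2}.
\end{equation}

Call a pair $x,x'$ {\it far} if $\sigma\ge\log N$, and {\it near}
otherwise. We claim that
\begin{equation}\label{far}
\tr S_{x'}S_x^\dagger\to0\quad\mbox{in probability, uniformly over far
pairs.}
\end{equation}
Initially $\|T\|=o(N)$ by Lemma~\ref{lem:geom}(c). Consider a step in
block $b$ when its dimension is $k$, and let $E_{bb}$ be the matrix
unit. Formula \eqref{exact}, applied to coordinate vectors, gives
\[
T^--T=-E_{bb}+HE_{bb}H/k^2+\cO(k^{-1/2}).
\]
The entries of $T$ in row and column $b$ are at most $k$ in modulus.
Substituting $H={\rm diag}(m_b)-T$ therefore bounds the conditional
mean of $\|T^--T\|$ by $C\|T\|/k+Ck^{-1/2}$. For fixed
$\varepsilon>0$, Gronwall's inequality keeps $\E\|T\|=o(N)$ as long as
$k\ge\varepsilon N$. The remaining steps in the block change $T$ by at
most $C\varepsilon N$. So $\E\|T\|=o(N)$ persists after each block is
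removed. At the end $T=\Tr S_{x'}S_x^\dagger$, which proves
\eqref{far}.

\paragraph{Below the threshold.}
Let $n^2<\kappa$. For part (b) take $g=f$. For part (c), replace $g$
by $f\hat g/\hat f$, which has the same phase average. Splitting this
into four nonnegative parts and rescaling, we may assume $0\le g\le f$.
Put $\bar g=g_{(0)}/Z\in[0,1]$. Both parts will follow from
\begin{equation}\label{lln}
Z^{-1}\int w_x\,g(S_xA)\,d\nu-\bar g\,\mathcal A\to0
\quad\mbox{in probability},
\end{equation}
because $\mathcal A$ is tight, is bounded below, and tends to $1$ when
$K=1$.

Let $I$ be the first term of \eqref{lln} with the indicator of
$G_{S_x}$ inserted. By Lemma~\ref{lem:pair}(a), the insertion changes
that term by $o(1)$ in $L^1$. Also, the conditional mean of $I$, given
the removal of the blocks $2,\dots,K$, is $(\bar g+o(1))\mathcal A$.
It is therefore enough to prove
\begin{equation}\label{second}
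\E I^2\le\bar g^2\,\E\mathcal A^2+o(1).
\end{equation}
Write $\E I^2$ as an integral over pairs $x,x'$.

By Lemma~\ref{lem:pair}(b) and \eqref{ww2}, a near pair contributes at
most $CN^{2n\delta}(N/\zeta)^{n^2}$. By Lemma~\ref{lem:geom}(a), the
near pairs with $\zeta\le\eta N$ have measure at most
$CL^{-r}(\log N)^r\eta^{1+r/2}$. Summing over dyadic $\eta$ between
$c/N$ and $C$ bounds the total by
\[
N^{2n\delta-r\lambda+o(1)}\max\big(1,N^{n^2-1-r/2}\big).
\]
This tends to zero for small $\delta$, since $r\lambda>0$ and
$n^2<\kappa$.

For far pairs, drop the indicators. By \eqref{far},
Lemma~\ref{lem:pair}(c) applies outside an event of probability
$o(1)$. On that event, Theorem~\ref{thm:loop} bounds the integrand,
averaged over $A$, by $Cw_xw_{x'}(m/z)^{2n^2}$. This variable has
bounded second moment: use \eqref{ww} with $2n$ in place of $n$,
together with $\zeta\asymp N$ and $z\le3m$. So the event contributes
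$o(1)$.

In the expansion of Lemma~\ref{lem:pair}(c), the term $j=0$
contributes at most $\bar g^2\,\E\mathcal A^2$. The terms $j\ne0$ are
negligible when $g=f$. When $K=1$ they integrate to zero over
$\varphi'$, because then $w_x=1$, $S_x=V_x$, and there is no
exceptional event. This proves \eqref{second}, and with it
Theorem~\ref{thm:main}.

\paragraph{Proof of the corollary.}
Since $R$ commutes with the $P_b$, the limit superior of
$\sup_R\|RQ(a)R^\dagger-Q(a)\|_2$ is at most twice the largest
oscillation of $a$ on a cell. At stage $j$, take cells of diameter at
most $1/j$. Apply Theorem~\ref{thm:main}(a), with accuracy $1/j$ and
$c_0=1$, to the first $j$ rational pairs $(n,\alpha)$. Let $j$ grow
slowly with $N$, and choose $R$ in the resulting event of high
probability. Then $U_0R$ quantizes $\chi$ and has the stated exponents
for all rational $(n,\alpha)$. The other values of $n$, $\alpha$ and
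$c_0$ follow because $\log\cM_n$ is convex in $n$ and
$\epsilon^{r/2}\cM_n(\epsilon)$ increases with $\epsilon$. \qed

\medskip

A gap in the Hessian thus cannot by itself justify the zero mode
approximation. An argument valid for $n$ flavors must use that $r$ is
large enough, of order $n^2$. We do not know whether $\kappa+r/2$ can
be lowered to $\kappa$ in Theorem~\ref{thm:nogo}. Nor do we know
whether a prescribed quantization of a chaotic map, with no
randomization inside cells, attains the exponent $n^2$ below the
threshold.

\end{document}
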